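\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Mean-Field Teams with Neighbor Mean-Field Sharing: Signaling through Cluster Distributions and a Cut Formula for the Worst-Case Convergence Exponent}
\author{Claude}
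\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study discrete-time teams made of finitely many clusters of identical agents, in which each cluster observes only its own empirical distribution and those of its neighbors in a graph. Initial states are cluster-exchangeable, so the mean fields are random and the unobserved ones cannot be computed in advance. We assume compact spaces, continuous data, dynamics coupled only along the graph, and that each cluster can steer at least one statistic of its own distribution. We show that the optimal cost then has the same large-population limit as if every cluster relayed everything it knows, one edge per period. Cluster-symmetric independent policies reach this limit by writing messages into their own mean fields. We then determine the price of this signaling for finite state spaces, Lipschitz data, a prior with a Lipschitz density relative to a product measure, and a finite or sufficiently discounted horizon. For clusters of size of order $n$, the worst-case loss is of order $n^{-1/(2(1+\kappa))}$, up to a factor $\sqrt{\log n}$, where $\kappa$ is an explicit cut ratio of the graph. A similar formula holds for arbitrary cluster sizes. Finally, for a family of two-stage teams the exact exponent is obtained by replacing $\kappa$ with the broadcast rate of an index coding problem. By a theorem of Yashfe, it follows that no algorithm decides whether such a team has a given rational exponent.
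\end{abstract}

\section{Introduction}
Large cooperative systems often contain several kinds of agents. A natural model groups the agents into clusters, treats the members of a cluster as interchangeable, and lets them interact through the empirical state distributions of the clusters. The basic structural questions are how much each agent must know, and how much coordination is needed, to approach the optimal cost as the clusters grow.

For a single cluster, these questions have been studied through measure-valued dynamic programming and exchangeability \cite{AM14,Bau,SSY}. Braun, Sanjari, Saldi, Blohm and Y\"uksel \cite{BSSBY} treat finitely many clusters. They show that centralized performance is approached by cluster-symmetric independent policies, under which each agent uses its own state and the mean fields of \emph{all} clusters. In their model the initial states are independent with known laws. The limiting mean fields are therefore deterministic, and nobody has to observe them. If the initial states are merely cluster-exchangeable, the mean fields are random and sharing them is a real requirement. This raises the question considered here: \emph{what is lost if a cluster observes only the mean fields of its neighbors?}

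One might expect a loss of order one. However, a cluster's mean field is also a communication channel. By changing the behavior of a fraction $\eps$ of its $N$ agents, a cluster can produce about $\eps\sqrt N$ distinguishable values of a statistic, so it can send arbitrarily long messages at vanishing cost. Under our assumptions, all that survives of the graph in the limit is the delay it imposes. At finite $N$ the team must balance the precision of its messages against the cost of sending them, and the bottlenecks of the graph set the worst-case rate of convergence.

The convergence rates we know of in mean-field control come from the sampling error of empirical measures. Motte and Pham \cite{MP} obtain a power of this error under observed common noise, and Munoz \cite{Mun} studies the optimal rate in continuous time. Bayraktar and Kara \cite{BK} obtain the rate $N^{-1/2}$ for agents with private observations of a common hidden state. The closest information structure to ours is the partial mean-field sharing of Arabneydi and Mahajan \cite{AM16} for linear-quadratic teams. There a fixed subset of the subpopulation means is revealed to everyone, and the others are replaced by predictions. Other works provide an explicit communication network \cite{BA}, or bound the loss from truncating a policy to a graph neighborhood \cite{SC}. To our knowledge, neither the limit nor the rate has been determined when the mean fields themselves are the only means of communication between clusters.

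Several of our tools are borrowed. Signaling through the state goes back to Witsenhausen \cite{Wit}. Bismut \cite{Bis} and Sandell and Athans \cite{SA} observed that noiselessly shared real-valued controls can carry arbitrary information at negligible cost. The modulation in Section \ref{sec:sig} is a form of quantization index modulation \cite{CW}, related to dirty paper coding \cite{Cos} and to the lattice strategies of \cite{GPS}. Lemma \ref{lem:code} is the algebraic argument for network coding \cite{ACLY,KM}. The facts about index coding in Section \ref{sec:idx} follow the ideas of \cite{AHLSW,BKL11,CY}, and the undecidability theorem used there is Yashfe's \cite{Yas}. Our contribution is to show that these communication problems govern the large-population behavior of the team, with converses that hold for all admissible policies.

Section \ref{sec:model} sets up the finite teams and their limit, and Section \ref{sec:sig} constructs the signaling policies. Sections \ref{sec:lim}, \ref{sec:rate} and \ref{sec:idx} prove, in turn, the following results.
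\begin{enumerate}[1.]
\item Suppose the spaces are compact, the data are continuous, the dynamics are coupled only along the graph, and each cluster can steer a statistic of its distribution. For every prior on the mean fields, Theorem \ref{thm:lim} identifies the limiting value as that of a McKean-Vlasov team with delayed information. Cluster-symmetric independent policies are asymptotically optimal, even against policies that relay all individual states along the graph.
\item Suppose in addition that the state spaces are finite, the data and the prior density are Lipschitz, and the horizon is finite or sufficiently discounted. Theorem \ref{thm:rate} gives the worst-case rate for every graph and all cluster sizes, up to the square root of a logarithm. Its lower bound allows full coordination within clusters. For example, with comparable sizes and one uncertain and one steerable coordinate per cluster, the exponent is $1/3$ on the $4$-cycle and $1/(2m)$ on a star with $m\geq2$ leaves.
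\item To each index coding problem, with broadcast rate $b$, Theorem \ref{thm:idx} attaches a two-stage team whose exponent is exactly $1/(2(1+b))$. These teams have finite state spaces, uncoupled dynamics and convex piecewise linear costs. Even so, whether the exponent equals a given rational is undecidable (Corollary \ref{cor:und}).
\end{enumerate}

\section{Team Models with Neighbor Mean-Field Sharing}\label{sec:model}
This section introduces the finite team, three classes of policies, and the limiting problem. The model is that of \cite{BSSBY}, with a graph on the clusters and random directing measures for the initial states.

\subsection{Finite Population Teams}
Let $V=\{1,\dots,M\}$ index the clusters. Cluster $\mc C_j$ has $N_j\geq1$ agents, and we write $\bN=(N_j)_{j\in V}$ and $n=\min_jN_j$. A set used as an index selects a subarray. Logarithms are natural. The letters $c,C$ denote positive constants that may depend on the model, but not on $\bN$ or the policy.

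A directed graph $G$ is specified by sets $V_j\subseteq V$ with $j\in V_j$, and it has an edge from $k$ to $j$ when $k\in V_j\setminus\{j\}$. Define
\[
B^j_{-1}=\{j\},\qquad B^j_t=\bigcup_{k\in V_j}B^k_{t-1}\quad(t\geq0).
\]
Thus $B^j_t$ consists of the clusters with a path of length at most $t+1$ to $j$, and $B^j_0=V_j$.

An agent $i\in\mc C_j$ has state $x^i_t\in\mbb X^j$ and action $u^i_t\in\mbb U^j$. With $\mu^j_t=N_j^{-1}\sum_{i\in\mc C_j}\delta_{x^i_t}$ and $\mu_t=(\mu^j_t)_{j\in V}$, the dynamics are
\begin{equation}\label{eq:dyn}
x^i_{t+1}=f_j(x^i_t,u^i_t,\mu^{V_j}_t,w^i_t).
\end{equation}
Here $f_j$ is Borel, and the disturbances $w^i_t$ are independent, with a law depending only on the cluster. We write $\mc T_j(\cdot|x,u,\mu^{V_j})$ for the transition kernel. For $\beta\in(0,1)$ and $1\leq T\leq\infty$, a policy $\pi$ has cost
\[
J^{\bN}(\pi)=\E\sum_{t<T}\beta^t\sum_{j\in V}\frac1{N_j}\sum_{i\in\mc C_j}c^j(x^i_t,u^i_t,\mu_t).
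\]
The dynamics involve only neighbors, while the costs may involve all clusters.

Let $\lambda=(\lambda^j)_{j\in V}$ have law $\Lambda$ on $\prod_j\mc P(\mbb X^j)$. Given $\lambda$, the initial states are independent, with $x^i_0\sim\lambda^j$ for $i\in\mc C_j$. By the de Finetti theorem for partially exchangeable arrays \cite{Ald,BSSBY}, this is the general infinitely cluster-exchangeable initial condition. We realize $x^i_0$ as a Borel function of $\lambda^j$ and a uniform variable $\xi^i$. All randomization used by a policy is collected in a variable $\omega_0$. The variables $\lambda$, $\omega_0$, $\xi^i$ and $w^i_t$ are mutually independent.

\begin{definition}[Policy classes]\label{def:pol}\leavevmode
\begin{enumerate}[(i)]
\item Under a \emph{cluster-symmetric independent} policy, $\pi\in\Pi_\sym$, each $i\in\mc C_j$ draws $u^i_t$ from a kernel $\pi^j_t(\cdot|x^i_t,\mu^{V_j}_{0:t})$, using fresh private randomness.
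\item Under a \emph{local} policy, $\pi\in\Pi_\loc$, the joint action $u^{\mc C_j}_t$ is a Borel function of $(\omega_0,x^{\mc C_j}_{0:t},\mu^{V_j}_{0:t})$.
\item Under a \emph{relay} policy, $\pi\in\Pi_\rel$, the joint action $u^{\mc C_j}_t$ is a Borel function of $\omega_0$ and of all $x^{\mc C_k}_\tau$ with $\tau\leq t$ and $k\in B^j_{t-\tau}$.
\end{enumerate}
Policies may depend on $\bN$. The optimal costs of the three classes are $J^{\bN}_\sym\geq J^{\bN}_\loc\geq J^{\bN}_\rel$.
\end{definition}

A local policy gives each cluster a central controller, with randomness common to all clusters. A relay policy also lets each cluster see the individual states of its neighbors and forward all it knows, one edge per period, free of charge. On the complete graph, $\Pi_\rel$ is the fully centralized class.

\begin{lemma}\label{lem:speed}
Under any $\pi\in\Pi_\rel$, both $u^{\mc C_j}_t$ and $x^{\mc C_j}_{t+1}$ are Borel functions of $\omega_0$ and of the variables $(\lambda^k,\xi^{\mc C_k},w^{\mc C_k})$ with $k\in B^j_t$.
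\end{lemma}
\begin{proof}
Suppose that for all $k$ and $\tau\leq t$, the states $x^{\mc C_k}_\tau$ involve only $\omega_0$ and the clusters in $B^k_{\tau-1}$. This is true for $t=0$. If $k\in B^j_{t-\tau}$, then $B^k_{\tau-1}\subseteq B^j_t$, which gives the claim for $u^{\mc C_j}_t$. The claim for $x^{\mc C_j}_{t+1}$ follows from \eqref{eq:dyn} and closes the induction.
\end{proof}

\subsection{The McKean-Vlasov Team with Delayed Information}
A \emph{prescription} for cluster $j$ is a stochastic kernel from $\mbb X^j$ to $\mbb U^j$, and $\Gamma^j$ is the set of these. For $\theta\in\prod_j\mc P(\mbb X^j\times\mbb U^j)$ with state marginals $\mu$, put
\[
F_j(\theta)=\int\mc T_j(\cdot|x,u,\mu^{V_j})\,\theta^j(dx,du),\qquad \hat c(\theta)=\sum_{j\in V}\int c^j(x,u,\mu)\,\theta^j(dx,du),
\]
and $F=(F_j)_{j\in V}$. When $\theta=\mu\otimes\gamma:=(\mu^j\otimes\gamma^j)_{j\in V}$, we write $F(\mu,\gamma)$, $F_j(\mu,\gamma^j)$ and $\hat c(\mu,\gamma)$. An initial array $\lambda$ and prescriptions $\gamma=(\gamma^j_t)$ determine a flow and its cost:
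\[
m_0=\lambda,\qquad m_{t+1}=F(m_t,\gamma_t),\qquad \Phi(\lambda,\gamma)=\sum_{t<T}\beta^t\hat c(m_t,\gamma_t).
\]
We set $\|\gamma-\gamma'\|=\sup_{t,j,x}\|\gamma^j_t(\cdot|x)-\gamma'^j_t(\cdot|x)\|_1$, where $\|\cdot\|_1$ is the total variation norm.

\begin{definition}
A \emph{plan} is a family of stochastic kernels $\gamma^j_t(du|x,\lambda^{B^j_t})$. We write $\gamma(\lambda)$ for the resulting prescriptions, and define $J^G$ as the infimum of $\E\Phi(\lambda,\gamma(\lambda))$ over all plans.
\end{definition}

This is a team of $M$ representative agents, in which $m^j_t$ is the law of the state of representative $j$ given $\lambda$. That representative is told $\lambda^{B^j_t}$ at time $t$, whatever the others do. Two assumptions are used throughout.

\begin{assumption}\label{as:cont}
The spaces $\mbb X^j$ and $\mbb U^j$ are compact metric, the maps $f_j(\cdot,\cdot,\cdot,w)$ are continuous, and the costs $c^j\geq0$ are continuous. Spaces of measures carry the weak topology.
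\end{assumption}

Under this assumption, $\int h\,d\mc T_j(\cdot|x,u,\mu^{V_j})$ is jointly continuous for each continuous $h$. Hence $F$ and $\hat c$ are continuous in $\theta$, and uniformly so by compactness.

\begin{assumption}\label{as:act}
For each $j$ there are an integer $r_j\geq1$, a continuous map $\phi_j:\mbb X^j\to\mbb R^{r_j}$ and a finite set $\Gamma^j_0\subset\Gamma^j$ such that, for every $\mu$, the convex hull of $\{\int\phi_j\,dF_j(\mu,\nu):\nu\in\Gamma^j_0\}$ contains a translate of $[0,1]^{r_j}$.
\end{assumption}

In words, cluster $j$ can steer $r_j$ statistics of its next distribution. The size of the cube is immaterial, since $\phi_j$ can be rescaled. For instance, the assumption holds with $r_j=1$ if one action always gives some continuous function of the next state a strictly larger mean than another action does.

\section{Signaling through a Cluster Mean Field}\label{sec:sig}
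An observer of cluster $k$ generally knows neither the prescription used by $k$ nor the mean fields that drive it. The following scheme can be decoded without this knowledge. Let $a_0=1/(8\max_j\|\phi_j\|_\infty^2)$.

\begin{lemma}\label{lem:mod}
Let Assumptions \ref{as:cont} and \ref{as:act} hold. Fix $k\in V$, $\eps\in(0,1]$ and an integer $p\geq1$. There is a decoder $\mc P(\mbb X^k)\to\{0,\dots,p-1\}^{r_k}$ with the following property. For each $\gamma\in\Gamma^k$ and each $z\in\{0,\dots,p-1\}^{r_k}$, there is a prescription $\gamma'=(1-\eps)\gamma+\eps\nu$, with $\nu\in\Gamma^k$ Borel in $\mu^{V_k}_t$, such that if the agents of $\mc C_k$ draw their actions independently from $\gamma'$, the decoder maps $\mu^k_{t+1}$ to $z$ except with conditional probability at most
\[
2r_k\exp(-a_0N_k\eps^2/p^2).
\]
\end{lemma}
\begin{proof}
Let $\nu$ range over the mixtures of $\Gamma^k_0$. Since $F_k$ is affine in the prescription,
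\[
\frac1\eps\int\phi_k\,dF_k(\mu_t,\gamma')=\frac{1-\eps}\eps\int\phi_k\,dF_k(\mu_t,\gamma)+\int\phi_k\,dF_k(\mu_t,\nu).
\]
The last term covers a unit cube, so some mixing weights put the left side in $z/p+\mbb Z^{r_k}$. Such weights form a compact set, and the lexicographically least choice is Borel in $\mu_t^{V_k}$.

The vector $(p/\eps)\int\phi_k\,d\mu^k_{t+1}$ now has conditional mean in $z+p\mbb Z^{r_k}$. The decoder rounds its coordinates to the nearest integers and reduces them modulo $p$. An error requires some coordinate of $\int\phi_k\,d\mu^k_{t+1}$ to deviate from its mean by at least $\eps/(2p)$. Each coordinate is an average of $N_k$ conditionally independent bounded variables, so Hoeffding's inequality gives the bound.
\end{proof}

We use this channel to pass along quantized initial mean fields.

\begin{definition}[Protocols]
A \emph{protocol} consists of integers $p_k\geq1$, Borel maps $Q_k$ from $\mc P(\mbb X^k)$ to finite sets $\mbb A_k$, and rules of the following kind. Put $W_k=Q_k(\mu^k_0)$. At time $t$, cluster $j$ uses $W_{V_j}$ and the earlier messages of the clusters in $V_j$ to compute a nominal prescription and, if $t<M$, a message in $\{0,\dots,p_j-1\}^{r_j}$. We write $g(W)$ for the nominal prescriptions obtained when all messages arrive correctly.
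\end{definition}

In the \emph{$\eps$-implementation} of a protocol, each agent of cluster $j$ computes $W_{V_j}$ and decodes the messages from $\mu^{V_j}_{1:t}$. It applies Lemma \ref{lem:mod} to the resulting nominal prescription and message, or uses the nominal prescription itself if $t\geq M$. All agents of a cluster make the same computation, so this is a policy in $\Pi_\sym$. By a union bound, the prescriptions $\gamma^{\bN}$ actually used satisfy
\begin{equation}\label{eq:err}
P\big(\|\gamma^{\bN}-g(W)\|>2\eps\big)\leq P_\err:=2M\sum_{k\in V}r_k\exp(-a_0N_k\eps^2/p_k^2).
\end{equation}

A \emph{table} is a family of maps $g^j_t:\prod_{k\in B^j_t}\mbb A_k\to\Gamma^j$. Every table is realized by a protocol with $p_j=\prod_{k\in V}|\mbb A_k|$, in which cluster $j$ simply forwards $W_{B^j_t}$ at time $t$. The sets $B^j_t$ stop growing before time $M$, so later messages are not needed.

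\section{Asymptotic Optimality of Cluster-Symmetric Independent Policies}\label{sec:lim}
We now identify the limit of the three optimal costs. The one technical point is that a prescription need not be continuous in the state, which we handle by smoothing.

Let $D$ be the maximum over clusters of the $1$-Wasserstein distance, with the sum metric on $\mbb X^j\times\mbb U^j$. A sequence $\theta=(\theta_t)_{t<T}$ with state marginals $\mu_t$ is a \emph{$\delta$-orbit from $\lambda$} if $D(\mu_0,\lambda)\leq\delta$ and $D(\mu_{t+1},F(\theta_t))\leq\delta$ whenever $t+1<T$.

For a finite continuous partition of unity $\psi=(\psi_\alpha)$ on $\mbb X^j$, let $\Gamma_\psi$ be the set of prescriptions $\gamma(\cdot|x)=\sum_\alpha\psi_\alpha(x)\gamma_\alpha$ with coefficients $\gamma_\alpha\in\mc P(\mbb U^j)$. For these, $\mu^j\otimes\gamma=\sum_\alpha(\psi_\alpha\mu^j)\times\gamma_\alpha$ is jointly continuous in $\mu^j$ and the coefficients. Given $\theta^j\in\mc P(\mbb X^j\times\mbb U^j)$ with state marginal $\mu^j$, define $\mathsf S_\psi\theta^j\in\Gamma_\psi$ by
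\[
\gamma_\alpha(du)=\int_{\mbb X^j}\psi_\alpha(y)\,\theta^j(dy,du)\Big/\int\psi_\alpha\,d\mu^j,
\]
using a fixed measure when the denominator vanishes.

\begin{lemma}\label{lem:smooth}
Let Assumption \ref{as:cont} hold, and let $T<\infty$ and $\eta>0$. There are $\delta>0$ and partitions of unity $\psi^j_t$ such that, for every $\lambda$ and every $\delta$-orbit $\theta$ from $\lambda$, the prescriptions $\mathsf S\theta=(\mathsf S_{\psi^j_t}\theta^j_t)_{j,t}$ satisfy
\[
\Big|\Phi(\lambda,\mathsf S\theta)-\sum_{t<T}\beta^t\hat c(\theta_t)\Big|\leq\eta.
\]
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:smooth}.
\end{proof}

\begin{theorem}\label{thm:lim}
Let Assumptions \ref{as:cont} and \ref{as:act} hold. For every graph $G$, prior $\Lambda$ and horizon $T\leq\infty$, the values $J^{\bN}_\sym$, $J^{\bN}_\loc$ and $J^{\bN}_\rel$ all converge to $J^G$ as $n\to\infty$.
\end{theorem}
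\begin{proof}
The costs are bounded, so the discounted tails are uniformly small and we may take $T<\infty$. We use the following law of large numbers. For $N$ independent variables in a fixed compact metric space, the expected Wasserstein distance between their empirical measure and its mean tends to zero as $N\to\infty$, uniformly over their laws. This follows by applying the variance bound to a finite net of $1$-Lipschitz test functions. Fix $\eta>0$, and take $\delta$ and $\psi^j_t$ from Lemma \ref{lem:smooth}.

\emph{Lower bound.} Let $\pi\in\Pi_\rel$, and let $\theta^j_t$ be the empirical state-action measure of cluster $j$. Then $J^{\bN}(\pi)=\E\sum_t\beta^t\hat c(\theta_t)$. Given the past and the current actions, the next states are independent and $\mu_{t+1}$ has mean $F(\theta_t)$. Hence $\theta$ is a $\delta$-orbit from $\lambda$ with probability $1-o(1)$, uniformly in $\pi$, and
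\[
J^{\bN}(\pi)\geq\E\Phi(\lambda,\mathsf S\theta)-\eta-o(1).
\]
For each fixed value of $(\omega_0,\xi,w)$, Lemma \ref{lem:speed} shows that $\lambda\mapsto\mathsf S\theta$ is a plan. These variables are independent of $\lambda$, so $\E\Phi(\lambda,\mathsf S\theta)\geq J^G$. Thus $\liminf J^{\bN}_\rel\geq J^G-\eta$.

\emph{Upper bound.} Take an $\eta$-optimal plan $\gamma$, with flow $m$. The sequence $\theta_t=m_t\otimes\gamma_t(\lambda)$ is a $0$-orbit from $\lambda$. By the induction in Lemma \ref{lem:speed}, $\theta^j_t$ depends only on $\lambda^{B^j_t}$. So $\mathsf S\theta$ is a plan of cost at most $J^G+2\eta$. It is described by finitely many coefficients $\gamma^j_{t,\alpha}(\lambda^{B^j_t})\in\mc P(\mbb U^j)$, and $\Phi$ is continuous in these coefficients.

For each $k$, choose a refining sequence of finite partitions of $\mc P(\mbb X^k)$, with mesh tending to zero and with cell boundaries that are null for the law of $\lambda^k$. Replace $\gamma^j_{t,\alpha}$ by its conditional expectation given the cells containing $\lambda^k$, $k\in B^j_t$. By martingale convergence for a countable dense set of test functions, the new coefficients converge weakly to the old ones, almost surely. Dominated convergence then yields quantizers $Q=(Q_k)$ and a table $g$, with $g^j_t$ taking values in $\Gamma_{\psi^j_t}$, such that
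\[
\E\Phi\big(\lambda,g(Q(\lambda))\big)\leq J^G+3\eta.
\]

Implement the forwarding protocol for this table with $\eps=n^{-1/4}$. The $p_k$ are fixed, so $P_\err\to0$. Each $\lambda^k$ is almost surely interior to its cell, so $P(W\neq Q(\lambda))\to0$. By \eqref{eq:err}, $\|\gamma^{\bN}-g(Q(\lambda))\|\to0$ in probability.

Let $\bar m$ be the flow from $\lambda$ under $g(Q(\lambda))$. Suppose that $D(\mu_t,\bar m_t)\to0$ in probability, as is true for $t=0$. The continuity property of $\Gamma_{\psi^j_t}$ gives
\[
D\big(\mu_t\otimes\gamma^{\bN}_t,\ \bar m_t\otimes g_t(Q(\lambda))\big)\to0\quad\text{in probability}.
\]
The law of large numbers and the continuity of $F$ then give $D(\mu_{t+1},\bar m_{t+1})\to0$ in probability. So the display holds for all $t<T$. The expected cost at stage $t$ is $\E\hat c(\mu_t,\gamma^{\bN}_t)$, and therefore $\limsup J^{\bN}_\sym\leq J^G+3\eta$. Let $\eta\to0$.
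\end{proof}

On the complete graph no messages are needed, and Assumption \ref{as:act} can be dropped. If also $\Lambda$ is a point mass, we recover the convergence of the centralized values in \cite{BSSBY}.

\section{The Worst-Case Rate of Convergence}\label{sec:rate}
The limit $J^G$ depends on $G$ only through its distances. The rate also depends on how much information must pass through each cluster. In this section $\|\mu\|=\max_j\|\mu^j\|_1$.

\begin{assumption}\label{as:lip}\leavevmode
\begin{enumerate}[(i)]
\item Each $\mbb X^j$ is finite. Uniformly in $(x,u)$, the costs are Lipschitz in $\mu$, and the kernels $\mc T_j$ are $L$-Lipschitz in $\mu$ for the norm $\|\cdot\|_1$.
\item Either $T<\infty$ or $\beta(1+L)<1$.
\item The prior $\Lambda$ has a Lipschitz density $\rho$ with respect to a product $\bigotimes_j\Lambda_j$ of probability measures. There are integers $d_j\geq0$ such that, for all $\delta\in(0,1]$, the support of $\Lambda_j$ has a $\delta$-net with at most $C\delta^{-d_j}$ points.
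\end{enumerate}
\end{assumption}

The number $d_j$ is the dimension of the uncertainty in cluster $j$. One can always take $d_j=|\mbb X^j|-1$. For $A\subseteq V$ we write $d(A)=\sum_{k\in A}d_k$, and similarly for other arrays of numbers.

\begin{definition}[Cuts]
A \emph{cut} is a triple $(j,t,A)$ with $1\leq t<T$ and $\emptyset\neq A\subseteq B^j_t\setminus B^j_{t-1}$. Its \emph{boundary} is the nonempty set $\partial A=\{k\in V_j:B^k_{t-1}\cap A\neq\emptyset\}$. Define
\begin{equation}\label{eq:rate}
\eps_{\bN}=\max\bigg\{n^{-1/2},\ \max_{(j,t,A)}\Big(\prod_{k\in\partial A}N_k^{r_k}\Big)^{-\frac1{2(d(A)+r(\partial A))}}\bigg\},\qquad \kappa=\max_{(j,t,A)}\frac{d(A)}{r(\partial A)},
\end{equation}
where a maximum over an empty set of cuts is zero.
\end{definition}

News of the clusters in $A$ can first reach $j$ at time $t$, and it must arrive through the neighbors in $\partial A$. Every cut has $t<M$. If all $N_j$ are of order $n$, then $\eps_{\bN}$ is of order $n^{-1/(2(1+\kappa))}$.

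\begin{theorem}\label{thm:rate}\leavevmode
\begin{enumerate}[(a)]
\item Let Assumptions \ref{as:cont}, \ref{as:act} and \ref{as:lip} hold. Then, for all $\bN$,
\[
|J^{\bN}_\rel-J^G|\leq Cn^{-1/2},\qquad J^{\bN}_\sym\leq J^G+C\eps_{\bN}\sqrt{1+\log(1/\eps_{\bN})}.
\]
\item For every $G$, $T$, $\beta$ and all integers $d_j\geq0$, $r_j\geq1$, there is a team satisfying these assumptions, with these parameters, such that $J^{\bN}_\loc\geq J^G+c\,\eps_{\bN}$ for all $\bN$.
\end{enumerate}
\end{theorem}

In particular, coordination within clusters and common randomness do not improve the worst-case exponent. For undirected graphs with $d_j=r_j=1$, $T\geq2$ and comparable cluster sizes, the theorem gives the following values.
\begin{center}
\begin{tabular}{l|cccc}
$G$&complete&$4$-cycle&path, $M\geq3$&star, $m\geq2$ leaves\\\hline
$\kappa$&$0$&$1/2$&$1$&$m-1$\\
exponent&$1/2$&$1/3$&$1/4$&$1/(2m)$
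\end{tabular}
\end{center}
Relative sizes also matter. On a star whose leaves have $n$ agents each, $\eps_{\bN}$ is of order $n^{-1/2}$ exactly when the hub has at least of order $n^m$ agents.

\subsection{Achievability}
The assumptions of Theorem \ref{thm:rate}(a) are in force in this subsection. We first compare the finite team with the flow driven by its own prescriptions.

\begin{lemma}\label{lem:stab}
We have $|\Phi(\lambda,\gamma)-\Phi(\lambda',\gamma')|\leq C(\|\lambda-\lambda'\|+\|\gamma-\gamma'\|)$. Moreover,
\[
|J^{\bN}(\pi)-\E\Phi(\lambda,\gamma^{\bN})|\leq Cn^{-1/2}
\]
for $\pi\in\Pi_\rel$ in either of the following cases:
\begin{enumerate}[(i)]
\item $\gamma^{\bN,j}_t(\cdot|x)$ is the empirical law of the actions of the agents of $\mc C_j$ in state $x$, or a fixed law if there are none;
\item the agents draw their actions independently from prescriptions $\gamma^{\bN,j}_t$ determined by the state history.
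\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|F(\mu,\gamma_t)-F(\mu',\gamma'_t)\|\leq(1+L)\|\mu-\mu'\|+\|\gamma-\gamma'\|$, and $\hat c$ is Lipschitz in the same variables. Numbers with $e_0\leq a$ and $e_{t+1}\leq(1+L)e_t+a$ satisfy $e_t\leq(t+1)(1+L)^ta$. By Assumption \ref{as:lip}(ii), $\sum_{t<T}\beta^te_t\leq Ca$. This proves the first claim.

In both (i) and (ii), the expected stage cost is $\E\hat c(\mu_t,\gamma^{\bN}_t)$. Also, $\mu^j_{t+1}$ is conditionally an average of $N_j$ independent point masses, with mean $F_j(\mu_t,\gamma^{\bN,j}_t)$. Here we condition on the current actions in case (i), but not in case (ii). Thus $\E\|\mu_{t+1}-F(\mu_t,\gamma^{\bN}_t)\|\leq Cn^{-1/2}$, and likewise $\E\|\mu_0-\lambda\|\leq Cn^{-1/2}$. Apply the recursion to $e_t=\E\|\mu_t-m_t\|$, where $m$ is the flow from $\lambda$ under $\gamma^{\bN}$.
\end{proof}

Together with \eqref{eq:err}, the lemma shows that the $\eps$-implementation $\pi$ of any protocol satisfies
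\begin{equation}\label{eq:impl}
J^{\bN}(\pi)\leq\E\Phi(\lambda,g(W))+C\big(n^{-1/2}+\eps+P_\err\big).
\end{equation}
Next we bound the loss from quantization. Near-optimal plans have no known regularity, so we use a resampling argument that needs none.

\begin{lemma}\label{lem:quant}
Let $\delta\in(0,1]$, let $\mbb A_k$ be the $\delta$-net of Assumption \ref{as:lip}(iii), and let $Q_k$ be a nearest-point map onto $\mbb A_k$. There is a table $g$ with $\E\Phi(\lambda,g(W))\leq J^G+C(\delta+n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $P_0$ and $\E_0$ refer to the model with prior $\bigotimes_k\Lambda_k$. Under $P_0$, the pairs $(\lambda^k,W_k)$ are independent, and $\|W_k-\lambda^k\|_1\leq\delta+2\|\mu^k_0-\lambda^k\|_1$.

For each $k$ and $y\in\mbb A_k$, draw $\hat\lambda^k(y)$ from the $P_0$-conditional law of $\lambda^k$ given $W_k=y$, independently of everything else. Set $\lambda'=(\hat\lambda^k(W_k))_k$. Under $P_0$, the pair $(\lambda',W)$ has the same law as $(\lambda,W)$. Hence $\E_0\|\lambda-\lambda'\|\leq C(\delta+n^{-1/2})$.

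Let $\gamma$ be a $\delta$-optimal plan. By Lemma \ref{lem:stab}, the product $\rho\,\Phi$ is Lipschitz in $\lambda$, uniformly over the prescriptions. Therefore
\begin{align*}
\E\Phi(\lambda,\gamma(\lambda'))&=\E_0\big[\rho(\lambda)\Phi(\lambda,\gamma(\lambda'))\big]\\
&\leq\E_0\big[\rho(\lambda')\Phi(\lambda',\gamma(\lambda'))\big]+C\E_0\|\lambda-\lambda'\|\leq J^G+C(\delta+n^{-1/2}).
\end{align*}
For each realization of the variables $\hat\lambda^k(y)$, the map $W\mapsto\gamma(\lambda')$ is a table. Some realization does at least as well as the average.
\end{proof}

A cluster sends the same message to all its observers, and they may lack different pieces of information. Linear coding serves them all at once.

\begin{lemma}\label{lem:code}
Let $\mbb F$ be a finite field with more than $M$ elements. Suppose that $W_k\in\mbb F^{\ell_k}$, that each message of cluster $k$ consists of $\ell'_k$ elements of $\mbb F$, and that $\ell(A)\leq\ell'(\partial A)$ for every cut. Then there are message rules under which, with correct delivery, each cluster $j$ knows $W_{B^j_t}$ at each time $t<T$.
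\end{lemma}
\begin{proof}
The claim holds at time $0$. Suppose it holds at time $t-1$. Let each $k$ send $\ell'_k$ linear forms in the symbols of $W_{B^k_{t-1}}$, and regard their coefficients as distinct indeterminates. Cluster $j$ subtracts the contribution of $W_{B^j_{t-1}}$. This leaves a linear system in the symbols of $W_{B^j_t\setminus B^j_{t-1}}$, whose nonzero matrix entries are distinct indeterminates.

Take any nonempty set of unknown symbols, and let $A$ be the set of clusters they come from. There are at most $\ell(A)$ of these symbols, and they occur in $\ell'(\partial A)$ equations. By Hall's theorem, the unknowns can be matched to distinct equations in which they occur. The corresponding minor is a nonzero polynomial of degree at most one in each indeterminate.

The product of these minors over $j$ is nonzero and has degree at most $M<|\mbb F|$ in each indeterminate. So it is nonzero at some point with coordinates in $\mbb F$. With these coefficients, every cluster can solve its system.
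\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
For $\pi\in\Pi_\rel$ and fixed $(\omega_0,\xi,w)$, the empirical prescriptions of Lemma \ref{lem:stab}(i) form a plan, by Lemma \ref{lem:speed}. Hence $J^{\bN}_\rel\geq J^G-Cn^{-1/2}$. A relay policy can use any table directly, so Lemmas \ref{lem:stab}(ii) and \ref{lem:quant}, with $\delta=n^{-1/2}$, give $J^{\bN}_\rel\leq J^G+Cn^{-1/2}$.

Now take the nets and the table of Lemma \ref{lem:quant} with $\delta=\eps_{\bN}$. By \eqref{eq:rate}, we have $n^{-1/2}\leq\delta\leq1$ and
\begin{equation}\label{eq:hall}
\delta^{-d(A)}\leq\prod_{k\in\partial A}(\delta\sqrt{N_k})^{r_k}\quad\text{for every cut}.
\end{equation}
Fix $\mbb F$ as in Lemma \ref{lem:code}, and embed $\mbb A_k$ in $\mbb F^{\ell_k}$ with $\ell_k$ minimal. There is a constant $C_0\geq1$ with $|\mbb F|^{\ell(A)}\leq C_0\delta^{-d(A)}$ for all $A\subseteq V$. Choose a power $p_k$ of $|\mbb F|$ with
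\[
C_0\delta\sqrt{N_k}\leq p_k\leq|\mbb F|C_0\delta\sqrt{N_k},
\]
and define $\ell'_k$ by $|\mbb F|^{\ell'_k}=p_k^{r_k}$. Since $r(\partial A)\geq1$, \eqref{eq:hall} gives $\ell(A)\leq\ell'(\partial A)$ for every cut. By Lemma \ref{lem:code}, a protocol with these $p_k$ realizes the table.

Put $\eps=a_0^{-1/2}|\mbb F|C_0\,\delta\sqrt{1+\log(1/\delta)}$. If $\eps>1$, the claim follows from the boundedness of the costs. Otherwise the $\eps$-implementation has $P_\err\leq C\delta$, and \eqref{eq:impl} completes the proof.
\end{proof}

\subsection{Tracking Teams and the Converse}
The lower bounds use teams in which each cluster must estimate features of other clusters while keeping its own distribution balanced. Fix $G$, $(d_k)$ and $(r_k)$. Let $\mbb D_k$ be disjoint sets of sizes $d_k$, with union $\mbb D$, and let $\mbb S_k=\{0,\dots,r_k\}$. Define
\[
\mbb X^k=\mbb D_k\sqcup\mbb S_k,\qquad\mbb U^k=\mbb S_k\times[0,1]^{\mbb D},\qquad\mc T_k(\cdot|x,(s,v))=\tfrac13\big(\delta_x+\delta_s+\mathrm{Unif}(\mbb S_k)\big).
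\]
The disturbance consists of a three-valued \emph{coin}, which selects one of the three terms, and an independent \emph{uniform draw} from $\mbb S_k$.

Let $(\zeta_e)_{e\in\mbb D}$ be independent and uniform on $[0,1)$, and put $\sigma_t=3^{-t}/(2|\mbb D|+2)$. Set $\lambda^k(e)=\sigma_0\zeta_e$ for $e\in\mbb D_k$. The remaining mass, which is at least $1/2$, is spread evenly over $\mbb S_k$. For $e\in\mbb D_k$ we write $\mu(e)=\mu^k(e)$. Given sets $R_j\subseteq\mbb D$, the \emph{tracking team} has costs
\[
c^j(x,(s,v),\mu)=\sum_{s'=1}^{r_j}|\mu^j(s')-\mu^j(0)|+\sum_{e\in R_j}|v_e-\mu(e)|.
\]
Assumptions \ref{as:cont} and \ref{as:lip} hold, with $L=0$ and $\rho=1$. For Assumption \ref{as:act}, take $\phi_k(x)=3r_k(\mathbf 1\{x=s\})_{s=1}^{r_k}$ and the constant actions $(s,0)$, $s\in\mbb S_k$. The convex hull in question is a translate of $\{y\geq0:\sum_sy_s\leq r_k\}$, which contains a unit cube.

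No agent ever enters $\mbb D_k$. So for $e\in\mbb D_k$, the mass $\mu_t(e)$ is determined by the initial states and coins of cluster $k$. Given $\lambda$, the count $N_k\mu_t(e)$ is binomial with parameters $N_k$ and $\sigma_t\zeta_e$.

Call a triple $(j,t,e)$ with $e\in R_j$ and $t<T$ \emph{accessible} if $e\in\mbb D_k$ for some $k\in B^j_t$, and \emph{inaccessible} otherwise. In the limiting team, $m_t(e)=\sigma_t\zeta_e$. Choosing $s$ uniformly makes the first sum in the cost vanish, and accessible coordinates can be tracked exactly. For an inaccessible coordinate the best guess is the median. Hence
\begin{equation}\label{eq:JG}
J^G=\sum_{(j,t,e)\text{ inaccessible}}\beta^t\sigma_t/4.
\end{equation}

In the next two lemmas, fix a tracking team and $\pi\in\Pi_\loc$. Put $\Delta=J^{\bN}(\pi)-J^G$, and let $\bar v^j_t$ be the average of $v^i_t$ over $i\in\mc C_j$.

\begin{lemma}\label{lem:excess}
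We have $\Delta\geq cn^{-1/2}$. For $t<\min(T,M)$, all $k\in V$, $s\in\mbb S_k$ and all accessible $(j,t,e)$,
\[
\E|\mu^k_t(s)-\mu^k_t(0)|\leq C\Delta,\qquad\E|\bar v^j_{t,e}-\sigma_t\zeta_e|\leq C\Delta.
\]
\end{lemma}
\begin{proof}
By convexity, the expected cost term belonging to $(j,t,e)$ is at least $\E|\bar v^j_{t,e}-\mu_t(e)|$. If the triple is inaccessible, Lemma \ref{lem:speed} shows that $\bar v^j_t$ is independent of $(\zeta_e,\mu_t(e))$. Jensen's inequality then gives
\[
\E|\bar v^j_{t,e}-\mu_t(e)|\geq\E|\bar v^j_{t,e}-\sigma_t\zeta_e|\geq\sigma_t/4.
\]
By \eqref{eq:JG}, the discounted sum of all the other expected cost terms is at most $\Delta$.

Given $\lambda$, the variable $X=N_k(\mu^k_0(1)-\mu^k_0(0))$ is a sum of $N_k$ independent symmetric $\{0,\pm1\}$ variables. Each is nonzero with probability at least $1/(r_k+1)$. So $\E X^2\geq cN_k$ and $\E X^4\leq4N_k^2$, and H\"older's inequality gives $\E|X|\geq(\E X^2)^{3/2}/(\E X^4)^{1/2}\geq c\sqrt{N_k}$. Taking the smallest cluster yields $\Delta\geq cn^{-1/2}$. The remaining claims follow, since $\E|\mu_t(e)-\sigma_t\zeta_e|\leq n^{-1/2}\leq C\Delta$.
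\end{proof}

The next lemma says that a policy with small excess cost can put little information into a mean field, however the agents coordinate.

\begin{lemma}\label{lem:info}
Let $1\leq t<\min(T,M)$, let $K\subseteq V$, and let $E\subseteq\mbb D$ be disjoint from $\mbb D_k$ for all $k\in K$. Put
\[
q=\lceil1/\Delta\rceil,\qquad Z_e=\lfloor q\zeta_e\rfloor,\qquad Y=\mu^K_t.
\]
Let $\Omega$ be the collection $(\omega_0,\xi,w,\zeta)$ with two changes: for $e\in E$, the variable $\zeta_e$ is replaced by $q\zeta_e-Z_e$, and the uniform draws made at time $t-1$ in the clusters of $K$ are removed. Then $Z_E$ is uniform on $\{0,\dots,q-1\}^E$ and independent of $\Omega$, and
\begin{align}
I(Z_E;Y|\Omega)&\leq\sum_{k\in K}r_k\log(\Delta\sqrt{N_k})+C,\label{eq:cap}\\
H(Z_e|\bar v^j_t)&\leq C\quad\text{for each accessible }(j,t,e).\label{eq:dec}
\end{align}
\end{lemma}
\begin{proof}
The integer and fractional parts of $q\zeta_e$ are independent and uniform, which gives the first claim. We use the bound $H(X)\leq\log(1+\E|X|)+C$ for integer variables, which follows by comparison with a two-sided geometric law. By Lemma \ref{lem:excess}, the integer $Z_e-\lfloor q\bar v^j_{t,e}/\sigma_t\rfloor$ has mean absolute value at most $1+Cq\Delta\leq C$. This proves \eqref{eq:dec}.

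For $k\in K$, the restriction of $\mu^k_t$ to $\mbb D_k$ is a function of $\Omega$, and hence so is $\mu^k_t(\mbb S_k)$. Given $\Omega$, the measure $\mu^k_t$ is therefore determined by the $r_k$ integers $N_k(\mu^k_t(s)-\mu^k_t(0))$, $1\leq s\leq r_k$. Each has mean absolute value at most $CN_k\Delta$, and $N_k\Delta\geq c$. Thus
\[
H(Y|\Omega)\leq\sum_{k\in K}r_k\log(N_k\Delta)+C.
\]

The pair $(Z_E,\Omega)$ determines all states, actions and coins at time $t-1$. Let $N'_k$ count the agents of $\mc C_k$ whose coin at that time selects the uniform draw. Given $(Z_E,\Omega)$, the vectors $N_k\mu^k_t$, $k\in K$, are translates of independent multinomial vectors with $N'_k$ trials and $r_k+1$ equally likely cells. By Stirling's formula, each atom of such a vector has probability at most $C(1+N'_k)^{-r_k/2}$.

Since $N'_k$ is binomial with parameters $N_k$ and $1/3$, we have $\E(1+N'_k)^{-1}\leq3/N_k$. By Jensen's inequality,
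\[
H(Y|Z_E,\Omega)\geq\sum_{k\in K}\frac{r_k}2\E\log(1+N'_k)-C\geq\sum_{k\in K}\frac{r_k}2\log N_k-C.
\]
Subtracting the two entropy bounds gives \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Take the tracking team with $R_j=\mbb D$ for all $j$. Fix $\pi\in\Pi_\loc$ and a cut $(j,t,A)$. The set $\partial A\subseteq V_j\subseteq B^j_{t-1}$ is disjoint from $A$, so Lemma \ref{lem:info} applies with $K=\partial A$ and $E=\bigcup_{k\in A}\mbb D_k$.

We claim that $\bar v^j_t$ is a function of $(Y,\Omega)$. By Lemma \ref{lem:speed}, the observations of cluster $j$ before time $t$ involve only $\omega_0$ and the clusters in $B^j_{t-1}$. They involve no disturbance of time $t-1$ or later, so they are functions of $\Omega$. Now let $k\in V_j\setminus K$, which includes $k=j$. The states $x^{\mc C_k}_t$ involve only $\omega_0$ and the clusters in $B^k_{t-1}$, a set disjoint from $A$. Among the disturbances of time $t-1$, they involve only those of $\mc C_k$. So they too are functions of $\Omega$. The only remaining observation is $Y$, which proves the claim.

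All triples $(j,t,e)$ with $e\in E$ are accessible. By \eqref{eq:cap} and \eqref{eq:dec},
\[
d(A)\log\frac1\Delta\leq H(Z_E|\Omega)=I(Z_E;Y|\Omega)+H(Z_E|Y,\Omega)\leq\sum_{k\in\partial A}r_k\log(\Delta\sqrt{N_k})+C.
\]
That is, $\Delta^{d(A)+r(\partial A)}\geq c\prod_{k\in\partial A}N_k^{-r_k/2}$. This holds for every cut, and $\Delta\geq cn^{-1/2}$, so $\Delta\geq c\,\eps_{\bN}$.
\end{proof}

\section{Exponents of Individual Teams and Index Coding}\label{sec:idx}
In the worst case, every cluster needs everything that can reach it. A particular team may need less, and its exponent can then be much harder to determine. We show this for a family of two-stage tracking teams.

An \emph{index coding problem} $\mc H$ consists of a finite set $E$ and a nonempty finite family of receivers $(e_l,S_l)$, $l\in\mc L$, with $e_l\in E$ and $S_l\subseteq E\setminus\{e_l\}$. A \emph{code} over an alphabet of size $q$ is a function of $z\in\{0,\dots,q-1\}^E$ whose value, together with $z_{S_l}$, determines $z_{e_l}$ for each $l$. Let $p(q)$ be the least number of values taken by a code. The \emph{broadcast rate} \cite{AHLSW} is
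\[
b=\lim_{q\to\infty}\frac{\log p(q)}{\log q}.
\]
We have $b\geq1$, because a single receiver already forces $p(q)\geq q$.

Let $\overline{\Gamma^*}$ be the closure of the set of entropy functions $S\mapsto H(X_S)$ of finite-valued random vectors $(X_e)_{e\in E}$. It is a closed convex cone of monotone submodular functions \cite{Yeu}. In particular, it contains every conditional entropy function $S\mapsto H(X_S|U)$. Define the compact set
\[
\mc K=\big\{h\in\overline{\Gamma^*}:\ h(\{e\})\leq1\text{ for all }e\in E,\ \ h(S_l\cup\{e_l\})=h(S_l)\text{ for all }l\in\mc L\big\}.
\]

\begin{lemma}\label{lem:b}
The limit $b$ exists and equals $|E|-\max_{h\in\mc K}h(E)$.
\end{lemma}
\begin{proof}
This combines standard arguments, which are given in Appendix \ref{app:b}.
\end{proof}

Let $\mathfrak G_{\mc H}$ be the following tracking team, with $T=2$, $\beta=1/2$, and $r_k=1$, $N_k=n$ for all $k$. It has a source cluster for each $e\in E$, a hub $o$, and a receiver cluster for each $l\in\mc L$. The graph is given by
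\[
V_e=\{e\},\qquad V_o=E\cup\{o\},\qquad V_l=S_l\cup\{o,l\}.
\]
We take $\mbb D_e=\{e\}$ and $R_l=\{e_l\}$. All other sets $\mbb D_k$ and $R_k$ are empty.

\begin{theorem}\label{thm:idx}
For the team $\mathfrak G_{\mc H}$, both $J^{\bN}_\loc-J^G$ and $J^{\bN}_\sym-J^G$ equal $n^{-1/(2(1+b))+o(1)}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $q=\lceil n^{1/(2(1+b))}\rceil$ and $W_e=\min\{\lfloor q\mu_0(e)\rfloor,q-1\}$, with trivial quantizers for the other clusters. Consider the protocol in which the hub sends an optimal code of $W_E$ at time $0$. Thus $p_o=p(q)$, and $p_k=1$ for $k\neq o$.

All nominal prescriptions choose $s$ uniformly. Receiver $l$ plays $v_{e_l}=\sigma_0/2$ at time $0$. At time $1$ it recovers $W_{e_l}$ from the message and $W_{S_l}$, and plays $v_{e_l}=W_{e_l}/(3q)$. By \eqref{eq:JG},
\[
\E\Phi(\lambda,g(W))\leq J^G+C(q^{-1}+n^{-1/2}).
\]
Take $\eps=p(q)\sqrt{\log n/(a_0n)}=n^{-1/(2(1+b))+o(1)}$, so that $P_\err\leq C/n$. Then \eqref{eq:impl} gives the upper bound for $J^{\bN}_\sym$.

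\emph{Lower bound.} By Lemma \ref{lem:excess}, $J^{\bN}_\loc>J^G$. Choose local policies with excess costs $\Delta_n\leq2(J^{\bN}_\loc-J^G)$. By the upper bound, $q_n=\lceil1/\Delta_n\rceil\to\infty$. Apply Lemma \ref{lem:info} with $t=1$, $K=\{o\}$ and the set $E$, and put
\[
h_n(S)=H(Z_S|Y,\Omega)/\log q_n.
\]
Then $h_n\in\overline{\Gamma^*}$ and $h_n(\{e\})\leq1$ for all $e$.

Apart from $Y$, everything that receiver $l$ observes by time $1$ is a function of $(Z_{S_l},\Omega)$. The triple $(l,1,e_l)$ is accessible, so \eqref{eq:dec} gives
\[
0\leq h_n(S_l\cup\{e_l\})-h_n(S_l)\leq C/\log q_n.
\]
Every limit point of the bounded sequence $(h_n)$ therefore lies in $\mc K$. By Lemma \ref{lem:b} and \eqref{eq:cap},
\[
(b-o(1))\log q_n\leq(|E|-h_n(E))\log q_n=I(Z_E;Y|\Omega)\leq\log(\Delta_n\sqrt n)+C.
\]
Hence $(1+b-o(1))\log(1/\Delta_n)\leq\frac12\log n$, which is the lower bound for $J^{\bN}_\loc$.
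\end{proof}

For example, let $E$ be the $5$-cycle, with one receiver at each vertex that knows the two adjacent symbols. Then $b=5/2$ \cite{BKL13}, and the exponent is $1/7$.

\begin{corollary}\label{cor:und}
No algorithm decides, given $\mc H$ and a rational $\alpha$, whether $J^{\bN}_\loc-J^G=n^{-\alpha+o(1)}$ for the team $\mathfrak G_{\mc H}$.
\end{corollary}
\begin{proof}
Yashfe proved that no algorithm decides whether the rank function $\rk$ of a given finite matroid belongs to $\overline{\Gamma^*}$ \cite[Theorem 1 and the sentence following it]{Yas}. The rank function of a free matroid does belong, so consider a matroid on $E$ that is not free. As in \cite{BKL11}, take as receivers all pairs $(e,S)$ with $e\notin S$ and $\rk(S\cup\{e\})=\rk(S)$.

Let $h\in\mc K$. If $I$ is a maximal independent subset of $S$, then submodularity and the receiver constraints give $h(S)=h(I)\leq|I|$. In particular $h(E)\leq\rk(E)$. Suppose equality holds. Then $h(B)=|B|$ for every basis $B$. For $I\subseteq B$, the inequality $h(B)\leq h(I)+|B\setminus I|$ gives $h(I)=|I|$. It follows that $h=\rk$. Conversely, if $\rk\in\overline{\Gamma^*}$, then $\rk\in\mc K$.

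By Lemma \ref{lem:b} and Theorem \ref{thm:idx}, the exponent of $\mathfrak G_{\mc H}$ equals $1/(2(1+|E|-\rk(E)))$ if and only if $\rk\in\overline{\Gamma^*}$.
\end{proof}

\section{Conclusion}
When the dynamics are coupled along the sharing graph and each cluster can steer its distribution, observing neighboring mean fields is asymptotically as good as relaying all information along that graph. Cluster-symmetric independent policies suffice for this. Under Assumption \ref{as:lip} they also attain the optimal worst-case exponent, which is given by the cuts of the graph.

Some questions remain open. The upper and lower bounds of Theorem \ref{thm:rate} differ by the square root of a logarithm, and we do not know which is closer to the truth. We have not treated dynamics that depend on unobserved clusters, where a cluster's own transitions would provide further channels. We have also not treated common noise arriving after time zero, which would require signaling at every stage.

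\appendix
\section{Smoothing of Prescriptions}\label{app:smooth}
\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Suppose first that the functions in a partition of unity $\psi$ have supports of diameter at most $h$. Draw $(y,u)\sim\theta^j$, then an index $\alpha$ with probability $\psi_\alpha(y)$, and then $x$ from the normalization of $\psi_\alpha\mu^j$. The pair $(x,u)$ has law $\mu^j\otimes\mathsf S_\psi\theta^j$, and $x$ is within $h$ of $y$. So this law is within Wasserstein distance $h$ of $\theta^j$.

We choose tolerances backward in time, starting from $e_T=1$. Given $e_{t+1}$, choose $h_t>0$ so that $D(\theta',\theta'')\leq2h_t$ implies
\[
|\hat c(\theta')-\hat c(\theta'')|\leq\eta/T,\qquad D(F(\theta'),F(\theta''))\leq e_{t+1}/2.
\]
Choose $\psi^j_t$ with supports of diameter at most $h_t$. By joint continuity and compactness, there is $e_t>0$ such that $D(m,\mu)\leq e_t$ implies $D(m\otimes\gamma,\mu\otimes\gamma)\leq h_t$ for all $\gamma\in\prod_j\Gamma_{\psi^j_t}$. Put $\delta=\frac12\min_te_t$.

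Let $\theta$ be a $\delta$-orbit from $\lambda$, and let $m$ be the flow from $\lambda$ under $\mathsf S\theta$. Then $D(m_0,\mu_0)\leq e_0$. If $D(m_t,\mu_t)\leq e_t$, then $D(m_t\otimes(\mathsf S\theta)_t,\theta_t)\leq2h_t$. The two costs at stage $t$ thus differ by at most $\eta/T$. If $t+1<T$, we also get $D(m_{t+1},\mu_{t+1})\leq e_{t+1}/2+\delta\leq e_{t+1}$. Induction and summation over $t$ complete the proof.
\end{proof}

\section{The Broadcast Rate and Entropy Functions}\label{app:b}
The following proof combines the type classes of \cite{CY} with a covering by translates, as in \cite{AHLSW}.

\begin{proof}[Proof of Lemma \ref{lem:b}]
Let $h^*$ maximize $h(E)$ over $\mc K$. Let $Z$ be uniform on $\{0,\dots,q-1\}^E$, and let $Y$ be the value of an optimal code at $Z$. The function $S\mapsto H(Z_S|Y)/\log q$ belongs to $\mc K$. Hence
\[
\log p(q)\geq I(Z;Y)\geq(|E|-h^*(E))\log q.
\]

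For the converse, fix $\eta>0$. Choose finite-valued variables $(X_e)$, with rational joint probabilities, such that $|H(X_S)-h^*(S)|\leq\eta$ for all $S$. Let $m$ be the largest multiple of their common denominator with $m(1+\eta)\leq\log q$. Let $\mc X_S$ be the set of sequences of length $m$ whose empirical distribution is the law of $X_S$. Then $\mc X_S$ is the projection of $\mc X_E$, and
\[
mH(X_S)-o(m)\leq\log|\mc X_S|\leq mH(X_S).
\]
Permutations of the $m$ positions act transitively on $\mc X_{S_l}$. So all fibers of the projection $\mc X_{S_l\cup\{e_l\}}\to\mc X_{S_l}$ have the same size, which is at most $\exp(2\eta m+o(m))$.

Since $|\mc X_{\{e\}}|\leq q$, we can embed each $\mc X_{\{e\}}$ in $\mbb Z_q$ and regard $\mc X_E$ as a subset of $\mbb Z_q^E$. By a union bound over independent uniform translates, $\mbb Z_q^E$ is covered by
\[
\big\lceil(1+|E|\log q)\,q^{|E|}/|\mc X_E|\big\rceil
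\]
translates of $\mc X_E$. Encode $z$ by the index of a translate $y+\mc X_E$ that contains it. For each $l$, append the position of $(z-y)_{S_l\cup\{e_l\}}$ in the fiber over $(z-y)_{S_l}$. Every receiver can decode, so
\[
\limsup_{q\to\infty}\frac{\log p(q)}{\log q}\leq|E|-\frac{h^*(E)-\eta}{1+\eta}+2\eta|\mc L|.
\]
Let $\eta\to0$.
\end{proof}

\end{document}
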